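\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,hyperref}
\allowdisplaybreaks

\newcommand{\symm}{\mathbb{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\rats}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\cond}{cond}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Projection onto a matrix interval is as hard as semidefinite programming, with application to log-determinant optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Euclidean and log-determinant projections under a single matrix inequality, $X\succeq0$ or $X\preceq C$, have closed forms in terms of eigen-decompositions.
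The two-sided constraint $0\preceq X\preceq C$ appears in every step of the difference-of-convex algorithm (DCA) for Gaussian broadcast channels, and is handled by an inner iterative method.
We show that the second inequality brings in all of semidefinite programming.
Projection onto an arbitrary spectrahedron reduces to one projection onto a matrix interval, with linear growth in order and polynomial growth in conditioning.
The same holds with the interval projection replaced by one DCA subproblem, or by the two-receiver broadcast problem with any fixed weight $\lambda>1$.
All three problems are therefore P-hard, and they remain hard for comparator circuits when the data are polynomially conditioned.
Their solutions cannot be expressed through radicals and eigen-decompositions of subexponential order.
Finally, in a model that includes the existing primal--dual solver, a dimension-free bound on the number of matrix operations must grow as a power of the condition number of $C$.
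\end{abstract}

\section{Introduction}

This paper concerns the cost of optimizing over a \textit{matrix interval} $[0,C]=\{X\mid 0\preceq X\preceq C\}$.
We study the three problems
\begin{align}
&\underset{X\in[0,C]}{\text{minimize}}\quad -\log\det(X+\Sigma_1)+\lambda\log\det(X+\Sigma_2), \label{eq:bc}\\
&\underset{X\in[0,C]}{\text{minimize}}\quad -\log\det(X+\Sigma_1)+\inprod{A}{X}, \label{eq:sub}\\
&\underset{X\in[0,C]}{\text{minimize}}\quad \tfrac12\|X-Z\|_F^2, \label{eq:proj}
\end{align}
where all matrices are symmetric of order $n$, the matrices $C,\Sigma_1,\Sigma_2,A$ are positive definite, and $\lambda>1$.
Problem~\eqref{eq:bc} describes the boundary of the capacity region of a two-receiver vector Gaussian broadcast channel \cite{WSS06,LNY22}.
Problem~\eqref{eq:sub}, with $A=\lambda(X^{(k)}+\Sigma_2)^{-1}$, is one step of the difference-of-convex algorithm (DCA) for \eqref{eq:bc}.
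Problem~\eqref{eq:proj} is the Euclidean projection.

Yao and Jiang \cite{YJ23} build their \textsf{DCProx} framework on the premise that \eqref{eq:proj} costs far more than a projection onto the positive semidefinite (PSD) cone.
They solve \eqref{eq:sub} in closed form when either of the two inequalities is dropped \cite[Propositions~2 and~4]{YJ23}.
They treat the two together by primal--dual splitting, which in their experiments takes over a thousand inner iterations per DCA step.
This raises a question: \textit{how much does the second inequality really cost?}
The interval is congruent to $[0,I]$, and linear optimization over it has a closed form.
Even \eqref{eq:bc} has a closed form when $\lambda=1$ \cite{BLPS09}.
One might therefore expect that a formula has been overlooked, or that a few eigen-decompositions could replace the inner loop.

We show that each of \eqref{eq:bc}--\eqref{eq:proj} is as hard as general semidefinite programming (SDP).
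Consider a spectrahedron of $m\times m$ matrices whose linear equations have $N$ nonzero coefficients in total.
Projection onto it can be read off from the solution of a single instance of order $O(m+N)$.
The instance is given by explicit formulas, and its conditioning is polynomial in the size of the original problem, the norm of its primal--dual solution, and the inverse accuracy.
For example, the max-cut relaxation of any graph on $m$ vertices is solved to accuracy $\eps$ by one DCA step of order $O(m)$ with $\cond(C)\le(m/\eps)^{O(1)}$.

Three lower bounds follow.
The problems are P-hard, whereas PSD projection has a fast parallel algorithm.
They have no closed form in terms of eigen-decompositions.
And, in high dimension, methods of the type used in \cite{YJ23} need $\Omega(\kappa^{1/8}/\log\kappa)$ inner iterations on some instances with $\cond(C)\le\kappa$.
The last two statements use no complexity assumption.

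Section~\ref{sec:prelim} fixes notation and discusses earlier work.
The reduction is built in Section~\ref{sec:red}, and the lower bounds are derived in Section~\ref{sec:app}.
Section~\ref{sec:conclusion} contains concluding remarks.

\section{Background and related work} \label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, and $\symm^n$ for the real symmetric $n\times n$ matrices with the trace inner product.
The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.
The symbol $\oplus$ forms block-diagonal matrices, $\Diag(u)$ is the diagonal matrix with diagonal $u$, and $\diag(X)$ is the diagonal of $X$.
The leading $m\times m$ block of $X$ is $[X]_m$.
The Euclidean projection onto a closed convex set $\mathcal K$ is $\Pi_{\mathcal K}$, and $\Pi=\Pi_{[0,C]}$.
The weight $\lambda>1$ is fixed, and constants may depend on it.
It is taken to be rational whenever rational data are required.

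\subsection{Projections and semidefinite least squares}

PSD projection amounts to one eigen-decomposition \cite{Hig88}.
Closed forms for many other matrix nearness problems, and iterative methods for further cases, are given in \cite{LL23,WLL26}.
Iterative methods for \eqref{eq:bc} appear in \cite{YJ23,JGS}.
Projection of $H\in\symm^m$ onto a general \textit{spectrahedron}
\begin{equation}\label{eq:spec}
\cS=\{R\in\symm^m\mid R\succeq0,\ \inprod{G_i}{R}=b_i,\ i\in[p]\}
\end{equation}
is known as semidefinite least squares \cite{Mal04,HM11}.
A point $R\in\cS$ equals $\Pi_\cS(H)$ if
\begin{equation}\label{eq:kkt}
R-H=S+\sum_i y_iG_i,\qquad S\succeq0,\qquad \inprod{R}{S}=0
\end{equation}
for some $S$ and $y$.
Such multipliers exist whenever $\cS$ contains a positive definite matrix.

Linear SDP reduces to this projection.
Suppose that $\|R'\|_F\le r_1$ on $\cS$ and that $\cS$ contains some $R_0\succeq r_0I\succ0$.
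Take $H=tG_0$ with $t>0$, and $R=\Pi_\cS(H)$.
Then, for all $R'\in\cS$,
\begin{equation}\label{eq:slater}
\inprod{G_0}{R'-R}\le\frac{\inprod{R}{R'-R}}{t}\le\frac{2r_1^2}{t},\qquad
r_0\tr S\le\inprod{S}{R_0}=\inprod{R-H}{R_0-R}.
\end{equation}
So $R$ maximizes $\inprod{G_0}{\cdot}$ up to $2r_1^2/t$, and $\|S\|_F\le2r_1(r_1+\|H\|_F)/r_0$.
The least-norm $y$ in \eqref{eq:kkt} has norm at most $\|R-H-S\|_F$ divided by the smallest nonzero singular value of $y\mapsto\sum_iy_iG_i$.

We often use the fact that $\Pi_{\mathcal K}$ and $\mathrm{Id}-\Pi_{\mathcal K}$ are nonexpansive, together with the following consequence.

\begin{lemma}\label{lem:normal}
Let $\hat X\in\mathcal K$, and suppose $\inprod{V}{X-\hat X}\le\eta$ for all $X\in\mathcal K$.
Then, for every $Z$,
\[
\|Z-\Pi_{\mathcal K}(Z)-V\|_F\le\sqrt\eta+\|\hat X+V-Z\|_F .
\]
\end{lemma}
\begin{proof}
The point $X=\Pi_{\mathcal K}(\hat X+V)$ satisfies $\|X-\hat X\|_F^2\le\inprod{V}{X-\hat X}\le\eta$.
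This is the claim for $Z=\hat X+V$.
The general case follows because $\mathrm{Id}-\Pi_{\mathcal K}$ is nonexpansive.
\end{proof}

\subsection{Hardness of structured convex problems}

We know of no published lower bound for \eqref{eq:bc}--\eqref{eq:proj}.
The closest results in spirit show that a special-looking problem contains a general one.
Two-commodity flow contains linear programming \cite{Ita78,DKZ22}, and slight extensions of Laplacian systems contain all linear systems \cite{KZ17}.

Several ingredients below have earlier sources.
Our construction exploits the curvature of the PSD cone, which is familiar from second-order optimality conditions \cite{Sha97}.
That a fixed number of matrices can encode arbitrarily many is a classical theme in representation theory \cite{GP69}.
The encoding of Boolean circuits by linear inequalities goes back to \cite{DLR79}.
The algebraic degree of general SDP is studied in \cite{NRS10}, and Galois groups are used in \cite{BDEG15} to exclude formulas with radicals and low-degree roots.
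Bounding numerical rank by rational approximation is a standard technique; see \cite{BV00,BT17}.

\section{From spectrahedra to matrix intervals} \label{sec:red}

The reduction has three parts.
We first simulate matrix equations of the form $P^TRQ=B$ by an interval, using one scale of magnitude for each equation.
We then pass from \eqref{eq:proj} to the log-determinant problems.
Finally we show that seven matrix equations suffice for any spectrahedron, which keeps the conditioning polynomial.

\subsection{An interval that enforces matrix equations}

Consider the set
\begin{equation}\label{eq:block}
\{R\in\symm^m\mid R\succeq0,\ P_l^TRQ_l=B_l,\ l\in[k]\},
\end{equation}
where $P_l$ and $Q_l$ have $m$ rows and any numbers of columns.
The optimality conditions for a point $R$ of this set to be the projection of $H$ are
\begin{equation}\label{eq:block-kkt}
R-H=S+\sum_{l=1}^k\big(P_lY_lQ_l^T+Q_lY_l^TP_l^T\big),\qquad S\succeq0,\qquad\inprod RS=0 .
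\end{equation}
Put $F=[P_1\ Q_1\ \cdots\ P_k\ Q_k]$.
Given $w\ge\|[I\ F]\|_2$ and $0<\eps\le\min\{\nu,\rho\}$, define
\[
\theta=\frac{\eps^2}{48\rho^2},\qquad
\gamma=\frac{8w^4\nu^2}{\theta\eps^2},\qquad
\delta=\frac{\eps}{8w\rho},\qquad
c_l=\rho\gamma^l\quad(0\le l\le k).
\]
Note that $\gamma\ge384$.
With blocks matching the columns of $F$, let
\[
D=\bigoplus_{l=1}^k\begin{bmatrix}c_lI&0\\0&c_lI\end{bmatrix},\qquad
U=\bigoplus_{l=1}^k\begin{bmatrix}0&0\\0&c_lI\end{bmatrix},\qquad
B=\bigoplus_{l=1}^k\begin{bmatrix}0&B_l\\B_l^T&0\end{bmatrix}.
\]
The instance of \eqref{eq:proj}, together with a base point $X_0\in[0,C]$, is
\begin{equation}\label{eq:inst}
\begin{gathered}
W=\begin{bmatrix}I_m&F\\0&\delta I\end{bmatrix},\qquad
C=W(c_0I_m\oplus D)W^T,\qquad X_0=W(0\oplus U)W^T,\\
Z=X_0+\big((-H)\oplus\delta^{-2}(\theta(2U-D)+B)\big).
\end{gathered}
\end{equation}

The idea is as follows.
At each scale $c_l$, the term $\theta(2U-D)$ pushes one diagonal block against the lower bound and the other against the upper bound.
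The block between these two can move almost for free, and it plays the role of the multiplier $Y_l$.
Moving a block that joins two different scales is expensive, so no other multipliers appear.

\begin{prop}\label{prop:gadget}
Let $R$ belong to \eqref{eq:block} and satisfy \eqref{eq:block-kkt}, with $\|R\|_F\le\nu$, $\|S\|_F\le\rho$ and $\sum_l\|Y_l\|_F^2\le\rho^2$.
Then
\[
\big\|\Pi(Z)-X_0-\big((R-H)\oplus0\big)\big\|_F\le\eps ,
\]
and in particular $\|[\Pi(Z)-Z]_m-R\|_F\le\eps$.
The eigenvalues of $C$ lie in $[\rho\delta^2/(4w^2),\,4w^2\rho\gamma^k]$.
\end{prop}
\begin{proof}
The eigenvalue bounds follow from $\|W\|_2\le2w$ and $\|W^{-1}\|_2\le2w/\delta$.
We apply Lemma~\ref{lem:normal} with
\[
V=(-R)\oplus\delta^{-2}(\theta(2U-D)+B),\qquad\text{so that}\quad Z-V=X_0+\big((R-H)\oplus0\big).
\]
We have
\[
W^TVW=\big(0\oplus\theta(2U-D)\big)-E,\qquad E=[I\ F]^TR\,[I\ F]-(0\oplus B).
\]
Label the blocks $0,1^-,1^+,\dots,k^-,k^+$, where $l^-$ and $l^+$ correspond to the columns of $P_l$ and $Q_l$.
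We say that $l^\pm$ have level $l$ and that the first block has level $0$.
Since $R$ is feasible, $E$ is obtained from $[I\ F]^TR[I\ F]$ by setting the blocks $(l^-,l^+)$ and $(l^+,l^-)$ to zero.
Hence $E_{00}=R$ and $\|E\|_F\le w^2\nu$.
The choice of parameters gives
\begin{equation}\label{eq:par}
w^2\nu/c_1\le\theta/2 .
\end{equation}

\textit{Step 1: an upper bound on the whole interval.}
Every $X\in[0,C]$ has the form $W\tilde XW^T$ with $0\preceq\tilde X\preceq c_0I\oplus D$.
Put $\Delta=\tilde X-(0\oplus U)$.
Then $\Delta_{l^-l^-}\succeq0\succeq\Delta_{l^+l^+}$.
Define $t_a=|\tr\Delta_{aa}|$ for $a\ne0$, and $\pi=\sum_lc_l(t_{l^-}+t_{l^+})$.
Then
\begin{equation}\label{eq:pair}
\inprod{V}{X-X_0}=-\theta\pi-\inprod E\Delta .
\end{equation}
The block $(0,0)$ contributes $\inprod R{\Delta_{00}}\ge0$ to $\inprod E\Delta$, and the blocks $(l^\pm,l^\mp)$ contribute nothing.
The remaining diagonal blocks satisfy $\sum_{a\ne0}\|\Delta_{aa}\|_F\le\sum_{a\neq0} t_a\le\pi/c_1$.

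Now let $a$ have level $l\ge1$, and let $<$ stand for all indices of lower level.
Put $G=\tilde X$ if $a=l^-$, and $G=(c_0I\oplus D)-\tilde X$ if $a=l^+$.
In both cases
\[
G\succeq0,\qquad G_{<<}\preceq c_{l-1}I,\qquad \tr G_{aa}=t_a,\qquad G_{a<}=\pm\Delta_{a<}.
\]
A Schur complement gives $G_{a<}G_{a<}^T\preceq c_{l-1}G_{aa}$, and so $\|\Delta_{a<}\|_F^2\le c_lt_a/\gamma$.
The blocks of $\Delta$ that join different levels thus have total squared norm at most $2\pi/\gamma$.
By \eqref{eq:par} and \eqref{eq:pair},
\begin{equation}\label{eq:upper}
\inprod V{X-X_0}\le-\frac{\theta\pi}2+w^2\nu\sqrt{\frac{2\pi}\gamma}\le\frac{w^4\nu^2}{\theta\gamma}=\frac{\eps^2}8 .
\end{equation}

\textit{Step 2: a feasible point that nearly attains the bound.}
Let $\hat X=W\big(S\oplus(U+Y+J)\big)W^T$, where
\[
Y=\bigoplus_l\begin{bmatrix}0&Y_l\\Y_l^T&0\end{bmatrix},\qquad
J=\bigoplus_l\frac2{c_l}\begin{bmatrix}Y_lY_l^T&0\\0&-Y_l^TY_l\end{bmatrix}.
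\]
A singular value decomposition of $Y_l$ splits the $l$th summand of $U+Y+J$ into scalars $0$ and $c_l$ and matrices
\[
\begin{bmatrix}2y^2/c_l&y\\y&c_l-2y^2/c_l\end{bmatrix},\qquad 0\le y\le\rho\le c_l/2 .
\]
These have trace $c_l$ and determinant $y^2-4y^4/c_l^2\ge0$, so their eigenvalues lie in $[0,c_l]$.
Also $0\preceq S\preceq c_0I$.
Therefore $\hat X\in[0,C]$.

At this point we have $\Delta=S\oplus(Y+J)$, $\pi=4\sum_l\|Y_l\|_F^2\le4\rho^2$, and $\|J\|_F\le\pi/c_1\le4\rho/\gamma$.
Since $\inprod RS=0$, only $J$ contributes to $\inprod E\Delta$.
By \eqref{eq:par} and \eqref{eq:pair},
\[
\inprod V{\hat X-X_0}\ge-\tfrac32\theta\pi\ge-\eps^2/8 .
\]
Together with \eqref{eq:upper}, this gives the hypothesis of Lemma~\ref{lem:normal} with $\eta=\eps^2/4$.

\textit{Step 3: the residual.}
Condition \eqref{eq:block-kkt} reads $S+FYF^T=R-H$. Hence
\[
\hat X+V-Z=\begin{bmatrix}FJF^T&\delta F(Y+J)\\ \delta(Y+J)F^T&\delta^2(Y+J)\end{bmatrix}.
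\]
Since $\|Y+J\|_F\le2\rho$, the norm of this matrix is at most
\[
4w^2\rho/\gamma+2\sqrt2\,w\rho\delta\le\eps/96+3\eps/8<\eps/2 .
\]
Lemma~\ref{lem:normal} now gives the claim.
\end{proof}

\subsection{From the Euclidean distance to log-determinants}

When the noise is large and nearly white, both log-determinant objectives are close to quadratic on $[0,C]$.
Put $\beta=1-1/\lambda$ for \eqref{eq:bc}.
For \eqref{eq:sub}, put $\beta=1$, read $1/\lambda$ as $0$ below, and ignore $\Sigma_2$.

\begin{prop}\label{prop:logdet}
Let $C\succ0$, $X_0\in[0,C]$ and $Z\in\symm^n$.
Let $s>0$ be such that $\sigma:=s(\|C\|_2+\|Z-X_0\|_2)\le\beta/20$, and define
\[
\Sigma_1=s^{-1}I-X_0,\qquad A=sI-\beta s^2(Z-X_0),\qquad\Sigma_2=\lambda A^{-1}-X_0 .
\]
Then $s\Sigma_1$, $A/s$ and $s\Sigma_2/\lambda$ are within spectral distance $2\sigma$ of $I$.
The objective of \eqref{eq:bc}, respectively \eqref{eq:sub}, is strongly convex on $[0,C]$, and its minimizer satisfies
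\[
\|X^\star-\Pi(Z)\|_F\le(20\sigma/\beta)\,\|\Pi(Z)-X_0\|_F .
\]
\end{prop}
\begin{proof}
Let $f$ be the objective divided by $\beta s^2$, so that $\nabla f(X_0)=X_0-Z$.
For $X\in[0,C]$ put $\Delta=X-X_0$, and note that $\|\Delta\|_2\le\|C\|_2$.
The matrices $I+s\Delta$ and $sA^{-1}+s\Delta/\lambda$ are within $\sigma/(1-\sigma)$ of $I$.
Taking $X=0$ proves the first assertion, which is immediate for $A/s$.
The inverses $P$ and $Q$ of these two matrices are within $2\sigma$ of $I$, and
\[
\nabla^2f(X)[V]=\beta^{-1}\big(PVP-\lambda^{-1}QVQ\big).
\]
As an operator on $(\symm^n,\|\cdot\|_F)$, this Hessian differs from the identity by at most
\[
2\beta^{-1}\big((1+2\sigma)^2-1\big)\le\zeta:=10\sigma/\beta\le\tfrac12 .
\]
So $f$ is strongly convex, and $\nabla f(X)=X-Z+e(X)$ with $\|e(X)\|_F\le\zeta\|X-X_0\|_F$.
Optimality gives $X^\star=\Pi(Z-e(X^\star))$. Therefore
\[
\|X^\star-\Pi(Z)\|_F\le\zeta\|X^\star-\Pi(Z)\|_F+\zeta\|\Pi(Z)-X_0\|_F ,
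\]
and the claim follows from $\zeta\le1/2$.
\end{proof}

\subsection{General spectrahedra}

We return to \eqref{eq:spec}.
It is convenient to allow a residual in the optimality conditions.

\begin{assumption}\label{assume}
The numbers $0<\eps\le1\le\rho$ and the data $(G_i,b,H)$ satisfy the following.
\begin{enumerate}
\item The matrices $G_i\in\symm^m$ are nonzero and have $N\ge1$ nonzero entries in total.
All entries of $G_i$, $b$ and $H$ have absolute value at most $\rho$.
\item There are $R\in\cS$, $S\succeq0$ and $y\in\reals^p$ with $\|R\|_F,\|S\|_F,\|y\|_2\le\rho$ such that
\[
\inprod RS=0,\qquad\Big\|R-H-S-\sum_iy_iG_i\Big\|_F\le\eps .
\]
\end{enumerate}
\end{assumption}

Such an $R$ is within $\eps$ of $\Pi_\cS(H)$.
The reduction uses the bound $\rho$ but not the triple $(R,S,y)$.

\begin{theorem}\label{thm:main}
Fix one of the problems \eqref{eq:bc}--\eqref{eq:proj}.
Suppose Assumption~\ref{assume} holds, and let $M=(m+N)\rho/\eps$.
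From $(G_i,b,H,\rho,\eps)$ one can construct an instance of order $n=O(m+N)$ and a matrix $Z\in\symm^n$ such that the instance has a unique solution $X^\star$, and
\[
\big\|[X^\star-Z]_m-R\big\|_F\le4\eps .
\]
The matrix $Z$, the data of the instance, and the inverses of its positive definite data have norms $M^{O(1)}$.
The construction uses a bounded number of matrix sums, products and inversions.
For fixed rational $G_i$ and $b$, its output is a rational function of $(H,\rho,\eps)$ over $\rats$.
\end{theorem}
\begin{proof}
\textit{Step 1: three matrix equations.}
Number the nonzero entries of the $G_i$ by $j\in[N]$.
Suppose entry $j$ has value $a_j$ and lies at position $(r_j,s_j)$ of $G_{i_j}$.
Let $P$, $Q$ and $\Gamma$ have $j$th columns $a_je_{r_j}$, $e_{s_j}$ and $e_{i_j}$, respectively. Then
\[
\big(\inprod{G_i}R\big)_{i\in[p]}=\Gamma\diag(P^TRQ),\qquad\sum_iy_iG_i=P\Diag(\Gamma^Ty)Q^T .
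\]
With $\Lambda=\Diag(1,\dots,N)$, consider the equations
\begin{equation}\label{eq:three}
P^TRQ+\Lambda K_1-K_2\Lambda-u\ones^T=0,\qquad K_1-K_2=0,\qquad\Gamma u=b .
\end{equation}
They hold for $u=\diag(P^TRQ)$ and the matrix $K_1=K_2$ with zero diagonal and off-diagonal entries $(u_i-(P^TRQ)_{ij})/(i-j)$.
The matrix $K=K_1\oplus K_2\oplus u\in\reals^{3N\times(2N+1)}$ satisfies $\|K\|_F\le4N\rho^2$.
The terms of \eqref{eq:three} that involve $K$ are $P_l'^TKQ_l'$ for $l\in[3]$, where
\[
\begin{array}{lll}
P_1'^T=[\Lambda\ \ {-I}\ \ {-I}],&\quad P_2'^T=[I\ \ {-I}\ \ 0],&\quad P_3'^T=[0\ \ 0\ \ \Gamma],\\[2pt]
Q_1'^T=[I\ \ \Lambda\ \ \ones],&\quad Q_2'^T=[I\ \ I\ \ 0],&\quad Q_3'^T=[0\ \ 0\ \ 1].
\end{array}
\]

\textit{Step 2: one PSD variable.}
Let $\tau=\eps/(6N\rho^2)$, and define
\[
\hat R=\begin{bmatrix}R&0&0\\0&I&\tau K\\0&\tau K^T&I\end{bmatrix}\succeq0,\qquad
P_l=\begin{bmatrix}P_l^0\\ \tau^{-1}P_l'\\0\end{bmatrix},\qquad
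Q_l=\begin{bmatrix}Q_l^0\\0\\Q_l'\end{bmatrix}\qquad(l\in[3]).
\]
Here $(P_1^0,Q_1^0)=(P,Q)$, and the other $P_l^0,Q_l^0$ are zero.
Then \eqref{eq:three} becomes $P_l^T\hat RQ_l=B_l$, with $B_1=B_2=0$ and $B_3=b$.

We add four equations $P_l^T\hat RQ_l=0$, in which $P_l$ and $Q_l$ select a submatrix.
Equation $4$ sets the blocks $(1,2)$ and $(1,3)$ to zero.
For $j\in[3]$, equation $4+j$ sets to zero the part of the $j$th block row of $\tau K$ that lies outside its $j$th block column.
We call these positions and their transposes \textit{pinned}.
The matrix $\hat R$ lies in the resulting set \eqref{eq:block}, which has $k=7$.

\textit{Step 3: multipliers.}
Take $Y_1=\frac12\Diag(\Gamma^Ty)$, $Y_2=-\Lambda Y_1$ and $Y_3=\frac12y$, and consider $\sum_{l\le3}(P_lY_lQ_l^T+Q_lY_l^TP_l^T)$.
Its $(1,1)$ block is $\sum_iy_iG_i$, and its $(2,2)$ and $(3,3)$ blocks vanish.
Within its $(2,3)$ block, the positions of $K_1$, $K_2$ and $u$ hold
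\[
\tau^{-1}(\Lambda Y_1+Y_2)=0,\qquad-\tau^{-1}(Y_1\Lambda+Y_2)=0,\qquad\tau^{-1}(\Gamma^TY_3-Y_1\ones)=0 .
\]
All remaining entries are pinned, and we choose $Y_4,\dots,Y_7$ to cancel them.
Thus $\hat R$ satisfies \eqref{eq:block-kkt} with the multipliers $S\oplus0$ and $Y_1,\dots,Y_7$, and with $H$ replaced by
\[
H'=\hat R-\Big(\big(S+\textstyle\sum_iy_iG_i\big)\oplus0\Big).
\]
The known matrix $\hat H=H\oplus I$ satisfies $\|\hat H-H'\|_F\le\eps+\sqrt2\,\tau\|K\|_F\le2\eps$.

\textit{Step 4: the instance.}
All matrices above have dimensions $O(m+N)$ and entries bounded by a fixed power of $M\ge2$.
Proposition~\ref{prop:gadget} therefore applies with its three parameters $w,\nu,\rho$ equal to $M^c$, for an absolute integer $c$.
Let $(C,X_0,Z)$ be the data \eqref{eq:inst} built from $\hat H$.
Replacing $\hat H$ by $H'$ leaves $C$ unchanged and moves $Z$ by at most $2\eps$.
Since $\mathrm{Id}-\Pi$ is nonexpansive, $\|[\Pi(Z)-Z]_m-R\|_F\le3\eps$.
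This settles \eqref{eq:proj}.

For \eqref{eq:bc} and \eqref{eq:sub}, apply Proposition~\ref{prop:logdet} with $s=M^{-c'}$.
As $\|\Pi(Z)-X_0\|_F\le\sqrt n\|C\|_2$, a large enough integer constant $c'$ makes the additional error at most $\eps$.
The remaining assertions can be read off from the formulas, because $k=7$ is fixed.
\end{proof}

By \eqref{eq:slater}, the theorem covers every linear SDP with a bounded, strictly feasible constraint set.
For the set of correlation matrices we have $N=m$, $r_0=1$ and $r_1=m$.
The nearest correlation matrix problem and the max-cut relaxation thus reduce to one instance of order $O(m)$.
Any solver for one of \eqref{eq:bc}--\eqref{eq:proj} whose number of matrix operations is polylogarithmic in the order, conditioning and accuracy would give such a solver for these two problems.

\section{Application to lower bounds for the three problems} \label{sec:app}

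Each theorem in this section holds for each of \eqref{eq:bc}, \eqref{eq:sub} and \eqref{eq:proj}.
In the hard instances of \eqref{eq:bc} the objective is strongly convex on the feasible set, so nonconvexity is not the source of the difficulty.

\subsection{Parallel complexity}

The class NC consists of the problems solvable in polylogarithmic parallel time with polynomial work.
Matrix inversion is in NC \cite{Csa76}.
Hence so is PSD projection to polynomially many bits, by the rational approximation recalled in Section~\ref{sec:depth}.

Evaluating a Boolean circuit is P-complete \cite{Lad75}.
In a \textit{comparator circuit}, each gate replaces the bits on two wires by their minimum and maximum.
Evaluating such circuits is the defining complete problem of the class CC.
This class contains stable marriage and is conjectured not to lie in NC \cite{MS92,CFL14}.

\begin{theorem}\label{thm:parallel}
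Consider the task of computing a given entry of the solution to within $1/4$, for rational data.
Under NC reductions, this task is
\begin{enumerate}
\item P-hard, and
\item CC-hard even if the data and the inverses of the positive definite data have norms $n^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Theorem~\ref{thm:main} with $H=0$, $\eps=1/20$, and diagonal $G_i$, $R=\Diag(r)$ and $S=\Diag(s)$.
Write the equations as $Gr=b$.
In each case one entry of $r$ is the output bit of the circuit.
Since $4\eps+1/4<1/2$, it suffices to verify Assumption~\ref{assume}.

\textit{Part 1.}
Take a circuit of NOT gates and of AND gates with distinct inputs.
Assign a variable $z\ge0$ to each node, and fix the inputs.
Impose $z=1-z'$ at a NOT gate, and $z\le z'$, $z\le z''$, $z\ge z'+z''-1$ at an AND gate.
After adding slack variables we obtain a system $Gr=b$, $r\ge0$, with coefficients in $\{0,\pm1\}$.
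By induction over the gates, its only solution is the $0$--$1$ vector that records the computation.

This $r$ minimizes $\frac12\|r\|_2^2$ over a polyhedron, so $r=s+G^Ty$ for some $y$ and some $s\ge0$ that vanishes on the support of $r$.
By Cramer's rule there is such a pair $(s,y)$ with entries at most $m!$ in absolute value.
Thus we may take $\rho=2^{(m+p)^2}$, which has polynomial bit length.

\textit{Part 2.}
Let the circuit have input $z^{(0)}$ and $g$ gates, where gate $t$ puts the minimum on wire $i_t$ and the maximum on wire $j_t$.
For $a\in\reals^g$ define the affine functions
\[
z^{(t)}=z^{(t-1)}+a_t(e_{j_t}-e_{i_t}),\qquad a_t'=z^{(t-1)}_{j_t}-z^{(t)}_{i_t},\qquad z=(z^{(1)},\dots,z^{(g)}).
\]
Expanding gives $\|z^{(t)}\|_2^2-\|z^{(t-1)}\|_2^2=2a_ta_t'$. Hence
\begin{equation}\label{eq:energy}
\tfrac12\|z\|_2^2=\tfrac g2\|z^{(0)}\|_2^2+\sum_{t=1}^g\omega_ta_ta_t',\qquad\omega_t=g+1-t .
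\end{equation}
Let $\tau=\eps/g$ and $r=(\tau a,\tau a',z)$.
Let $Gr=b$ express each coordinate of $(\tau a',z)$ as an affine function of $\tau a$.
Its coefficients are polynomially bounded.

Now fix $a$ to be the true computation, $a_t=\max\{z^{(t-1)}_{i_t}-z^{(t-1)}_{j_t},0\}$.
Then $a$, $a'$ and $z$ are $0$--$1$ vectors, and $a_ta_t'=0$.
The vector
\[
s=\tau^{-1}\big((\omega_ta_t')_t,\ (\omega_ta_t)_t,\ 0\big)
\]
is nonnegative and orthogonal to $r$.
Differentiating \eqref{eq:energy} shows that $(0,0,z)-s$ is orthogonal to the null space of $G$, so it equals $G^Ty$ for some $y$.
Each equation has coefficient $1$ on a variable that appears in no other equation.
So the entries of $y$ are among those of $(0,0,z)-s$.
Finally, $r-s-G^Ty=(\tau a,\tau a',0)$ has norm at most $\tau\sqrt g\le\eps$.
Assumption~\ref{assume} thus holds with $\rho$ polynomial in the size of the circuit.
\end{proof}

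\subsection{Nonexistence of a closed form}

Call a number \textit{$d$-elementary} if it is obtained from $\rats$ by finitely many arithmetic operations, radicals of any index, and extractions of roots of polynomials of degree less than $d$.
An eigen-decomposition of a symmetric matrix of order less than $d$ can be computed with these operations.
For rational data, the one-sided formulas in \cite{YJ23} therefore have $(n+1)$-elementary entries.

\begin{theorem}\label{thm:galois}
For every $h\ge3$ there is an instance of order $O(h)$ with rational data whose unique solution has an entry that is not $2^h$-elementary.
\end{theorem}
\begin{proof}
Let $d=2^h$.
Call a finite group \textit{small} if the alternating group $A_d$ is not a quotient of any of its subgroups.
Since $A_d$ is simple, small groups are closed under subgroups, quotients and extensions.
Solvable groups are small, and so are the symmetric groups of degree less than $d$.
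By adjoining at each step the roots of all conjugates of the polynomial used, we see that every $d$-elementary number lies in a Galois extension of $\rats$ with a small group.

Let $\cS$ consist of the PSD matrices of order $2h$ whose diagonal $2\times2$ blocks have the form
\[
\begin{bmatrix}1&z_{j-1}\\z_{j-1}&z_j\end{bmatrix},\quad j\in[h],\qquad\text{with }z_h=z_0+1 .
\]
This is a spectrahedron \eqref{eq:spec} with rational data and $N=O(h)$.
The blocks are PSD exactly when $z_{j-1}^2\le z_j$ for all $j$.
So $\cS$ is compact, and the largest feasible $z_0$ is the positive root $\alpha$ of $x^d-x-1$.
This polynomial is irreducible, with the symmetric group of degree $d$ as its Galois group \cite{Osa87}.
The choice $z_0=0$, $z_1=\dots=z_{h-1}=1/2$ gives a positive definite point of $\cS$.

Let $H=tG_0$, where $G_0=\frac12(e_1e_2^T+e_2e_1^T)$, so that $\inprod{G_0}R=z_0$.
By \eqref{eq:slater}, for all large $t$ Assumption~\ref{assume} holds with $R=\Pi_\cS(H)$, $\rho=t^2$ and $\eps=1/t$.
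Theorem~\ref{thm:main} gives instances with data in $\rats(t)$ for which $\xi(t)=(X^\star-Z)_{12}$ tends to $\alpha$ as $t\to\infty$.
The solution $X^\star$ is characterized by a variational inequality with a rational gradient, so $\xi$ is semialgebraic over $\rats$.
Hence $\Phi(t,\xi(t))=0$ for all large $t$, for some irreducible $\Phi\in\rats[t,x]$.
Let $t^e\Phi_e(x)$ be the term of $\Phi$ of highest degree in $t$.
Dividing by $t^e$ and passing to the limit gives $\Phi_e(\alpha)=0$.

Let $\mathcal G$ be the Galois group of $\Phi$ over $\rats(t)$, and choose a place of the splitting field above $t=\infty$.
By Gauss's lemma, $t^{-e}\Phi$ splits into linear factors over the valuation ring.
Its reduction $\Phi_e$ therefore splits over the residue field, and so does $x^d-x-1$.
The residue field is Galois over $\rats$, and its group is a quotient of the decomposition subgroup of $\mathcal G$ \cite[Chapter~I, \S7]{Ser79}.
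It follows that $\mathcal G$ is not small.

By Hilbert's irreducibility theorem \cite[Chapter~3]{Ser92}, there are arbitrarily large integers $t$ for which $\Phi(t,\cdot)$ is irreducible over $\rats$ with Galois group $\mathcal G$.
For such $t$ the number $\xi(t)$ is not $d$-elementary.
Since $Z$ is rational, neither is $X^\star_{12}$.
\end{proof}

\subsection{The number of inner iterations} \label{sec:depth}

A \textit{spectral program} starts from $I$, the data matrices, and a given starting point.
It forms new matrices by transposition, by products and linear combinations of two earlier matrices, and by applying $\max\{x,0\}$, $\sqrt x$ or $1/x$ to the eigenvalues of a symmetric matrix.
It has \textit{range} $L\ge2$ if all coefficients and spectral norms are at most $L$ in absolute value, and square roots and inverses are taken only of matrices $\succeq L^{-1}I$.
Its \textit{depth} is the length of the longest chain of dependent operations.

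The program and its coefficients may depend on the instance in any way, so line searches and stopping rules are free.
An inner iteration of \textsf{DCProx} for \eqref{eq:bc}, in its Euclidean or its Bregman form, has constant depth.
The next theorem thus bounds the total number of inner iterations of any run whose numbers stay within the stated range.

\begin{theorem}\label{thm:depth}
For all large $\kappa$ there is an instance with $\|C\|_2\le\kappa$, $\cond(C)\le\kappa$ and data of spectral norm $\kappa^{O(1)}$, and a feasible starting point within Frobenius distance $\kappa$ of its unique solution $X^\star$, with the following property.
Every spectral program of range $2^\kappa$ whose output is within Frobenius distance $1$ of $X^\star$ has depth $\Omega(\kappa^{1/8}/\log\kappa)$.
\end{theorem}
\begin{proof}
We find a rank-one change of the data that changes the solution by a matrix of exponentially large numerical rank.
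We then show that a shallow program cannot produce such a change.

\textit{Step 1: the instance.}
Take the complete binary tree of depth $d=2h-1$, and split its edges into three matchings.
For each edge of the $l$th matching, with parent $u$ and child $v$, give $P_l$ the column $e_v-2^{-1/4}e_u$ and give $Q_l$ the column $e_v+2^{-1/4}e_u$.
Let $B_l=0$.
The matrices $E_j=2^{-j/2}\sum_{v\text{ of depth }j}e_ve_v^T$ are orthonormal. Put
\[
\mu=\frac8{\sqrt{d+1}},\qquad R=\mu\sum_{j=0}^dE_j,\qquad H=\mu(d+1)E_0 .
\]
The edges of a matching are disjoint, and $R_{vv}=2^{-1/2}R_{uu}$ on each edge, so $P_l^TRQ_l=0$.
Let $Y_l$ be diagonal, with the entry $\frac12\mu(d+1-j)2^{-j/2}$ for an edge whose child has depth $j$. Then
\[
\sum_{l=1}^3\big(P_lY_lQ_l^T+Q_lY_lP_l^T\big)=\mu\sum_{j=1}^d(d+1-j)(E_j-E_{j-1})=R-H .
\]
Proposition~\ref{prop:gadget} applies with $k=3$, $S=0$, $w=3$, $\nu=8$, $\rho=4d$ and $\eps=1$.
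It gives $(C,X_0,Z)$ with $\|C\|_2=O(d^7)$ and $\cond(C)=O(d^8)$.
We take $d=\Theta(\kappa^{1/8})$, small enough that both are at most $\kappa$.

The proposition also applies with $R=H=0$ and zero multipliers, giving $(C,X_0,Z')$.
The matrix $Z-Z'$ has rank one, and
\begin{equation}\label{eq:spread}
\big\|\Pi(Z)-\Pi(Z')-\big((R-H)\oplus0\big)\big\|_F\le2 .
\end{equation}
For \eqref{eq:proj}, use the data $C\oplus C$ and $Z\oplus Z'$, and the starting point $X_0\oplus X_0$.
The solution is $\Pi(Z)\oplus\Pi(Z')$, since deleting the off-diagonal blocks preserves feasibility and does not increase the objective.
It is at distance $O(\sqrt d)$ from the starting point.
For \eqref{eq:bc} and \eqref{eq:sub}, apply Proposition~\ref{prop:logdet} to this instance, with $s=d^{-O(1)}$ chosen so that the solution moves by at most $1/2$.
In all cases every input matrix is block diagonal, and its two blocks differ by a matrix of rank at most one.

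\textit{Step 2: growth of the rank.}
Let the program have depth $T$, and put $L=2^\kappa$.
We may assume $T\le\kappa$.
Every matrix it forms is block diagonal, say $M_1\oplus M_2$.
We say that this matrix has \textit{type} $(r,\eta)$ if $M_1-M_2=K+E$ with $\operatorname{rank}K\le r$ and $\|E\|_F\le\eta$.
Transposes, linear combinations and products of matrices of type $(r,\eta)$ have type $(2r,2L\eta)$.

Let $\psi$ be one of the three scalar functions.
Its \textit{working interval} is $[-2L,2L]$ for $\max\{x,0\}$, and $[1/(2L),2L]$ for the other two.
There $\psi$ is $4L^2$-Lipschitz, and the same constant holds for symmetric matrices in the Frobenius norm \cite[Lemma~VII.5.5]{Bha97}.
By Newman's theorem \cite{New64}, $|x|$ is approximated on $[-1,1]$ within $\xi$ by an even rational function of degree $O(\log^2(1/\xi))$.
So on its working interval $\psi$ is within $\xi$ of a rational function $\phi$ of degree at most $q=O(\log^2(L/\xi))$.

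Suppose that $M_1\oplus M_2$ is symmetric of type $(r,\eta)$, with $\eta\le1/(2L)$, and that $\psi$ is applied to it.
We may take $K$ and $E$ symmetric, with $\operatorname{rank}K\le2r$.
The spectrum of $M_2+K=M_1-E$ lies in the working interval.
Up to a constant, $\phi$ is a product of at most $2q$ factors $(x-z)^{\pm1}$ with $z\in\mathbb C$.
Passing from $M_2$ to $M_2+K$ changes each factor by a matrix of rank at most $2r$.
So $\phi(M_2+K)-\phi(M_2)$ has rank at most $4qr$, and $\psi(M_1)\oplus\psi(M_2)$ has type $(4qr,\,4L^2\eta+2\sqrt n\,\xi)$.

Put $\eta_t=(5L^2)^{t-T-1}$ and $\xi=\eta_0/(2\sqrt n)$.
By induction, all matrices at depth at most $t\le T$ have type $((4q)^t,\eta_t)$.
Since $\log n=O(d)$, we have $q=\kappa^{O(1)}$.

\textit{Step 3: comparison.}
The output $M_1\oplus M_2$ is within $3/2$ of $\Pi(Z)\oplus\Pi(Z')$, and $\eta_T\le1$.
By \eqref{eq:spread}, and since $H$ has rank one, $R$ is within $3+\frac32\sqrt2<4\sqrt2$ of a matrix of rank at most $(4q)^T+1$.
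On the other hand, removing the $2^h-1$ largest eigenvalues of $R$ leaves $\mu\sum_{j\ge h}E_j$, which has norm $4\sqrt2$.
The Eckart--Young theorem gives $(4q)^T+1\ge2^h$, and so $T=\Omega(d/\log\kappa)$.
\end{proof}

For comparison, the substitution $X=C^{1/2}\tilde XC^{1/2}$ turns \eqref{eq:proj} into a quadratic problem over $[0,I]$ with condition number $\cond(C)^2$.
Accelerated projected gradient descent \cite{Nes18} then converges linearly with $O(\cond(C))$ eigen-decompositions per digit, in any dimension.
So the dimension-free cost of \eqref{eq:proj} is bounded above and below by powers of $\cond(C)$.
We do not claim that the exponent $1/8$ is optimal.
The instance in Theorem~\ref{thm:depth} has order exponential in $\kappa^{1/8}$; for polynomial order, the obstruction is the conditional one in part~2 of Theorem~\ref{thm:parallel}.

\section{Conclusions} \label{sec:conclusion}

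Adding the constraint $X\preceq C$ to $X\succeq0$ turns a problem with a spectral closed form into one that contains semidefinite programming.
This holds for the Euclidean projection, for a single DCA subproblem, and for the two-receiver broadcast problem at every fixed $\lambda>1$.
It confirms the premise of \cite{YJ23} in the worst case, and shows that the inner loop of \textsf{DCProx} cannot be replaced by a formula in eigen-decompositions.
The polynomials in the reduction have large degree, so it is a tool for lower bounds rather than a practical SDP method.
It also says nothing about random channels, for which faster subproblem solvers may exist.

\end{document}
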